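# EFFECTIVE SAMPLE SIZE AND MINIMAX PEAK ESTIMATION FOR GAUSSIAN SPECTRAL DENSITIES

Claude

*Autonomous unpublished manuscript*

The exact local asymptotic minimax error, measured by equal-tailed error bounds, is derived for the location of a smooth, nondegenerate interior peak in the spectrum of a stationary Gaussian series. The spectrum away from the peak may be an arbitrary finite measure. When it is known, the sample size $n$ is replaced by an effective size $N_n$, and $N_n-n$ is comparable, up to $o(n)$, to the logarithm of the reciprocal prediction error. Smoothed periodograms therefore approach the minimax bound if and only if the prediction error does not decay exponentially. Their efficiency can be arbitrarily low even for infinitely differentiable spectral densities. When only a set supporting the remote spectrum and a bound on its mass are given, the effective size is determined by the equilibrium measure of that set. A data-dependent extrapolation of the series approaches this bound without knowledge of the set. The gains require noise-free or exponentially accurate data.

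*AMS subject classifications.* Primary 62M15; secondary 62C20, 62G20, 42C05.

*Key words and phrases.* Christoffel function, efficiency, extrapolation, kernel estimators, minimax bound, peak frequency, prediction error.

## 1. Introduction

A peak frequency is commonly estimated by maximizing a smoothed periodogram. Asymptotic normality was obtained for lag window estimators by Newton and Pagano (1983). For a spectral density with $k+1$ derivatives, Müller and Prewitt (1992) derived a normal limit at the rate $n^{-k/(2k+3)}$ and showed that estimated bandwidths reproduce the best asymptotic mean squared error of their estimator. Their limit involves the spectrum only at the peak, and they regard the problem as a local one. This paper determines how much can be gained by using any other estimator.

For Gaussian series the rate cannot be improved uniformly over a local smoothness class. The best constant, however, is not local. It is obtained by replacing $n$ by

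$$N_n=2\pi f(\theta)\,v_n^*\Gamma_n^{-1}v_n,\qquad v_n=(1,e^{i\theta},\dots,e^{i(n-1)\theta})^T,$$

where $f$ is the spectral density, $\theta$ is the peak and $\Gamma_n$ is the covariance matrix of the sample (Theorem 2.1). If $\sigma_n^2$ is the one-step prediction variance, then $N_n-n$ lies between two positive multiples of $\log(1/\sigma_n)$, up to $o(n)$ (Theorem 2.2). The reason is that the component of the series near $\theta$ can be reconstructed on a time interval of length almost $N_n$. Applying the Müller–Prewitt estimator to this longer series approaches the bound. Within their assumptions, which allow the spectral density to vanish away from the peak, $N_n/n$ can be arbitrarily large.

Lower bounds on rates for modes of probability densities go back to Hasminskii (1979); see Arias-Castro, Qiao and Zheng (2022) for recent work. Exact constants for linear functionals in white noise were studied by Donoho and Low (1992), Donoho (1994) and, for one-sided bounds, Armstrong and Kolesár (2018). We use their method of matching a two-point bound with a dual kernel. The closest result for spectra is the asymptotic equivalence with white noise of Golubev, Nussbaum and Zhou (2010), which assumes densities that are globally smooth and bounded away from zero. In that case $N_n\sim n$, and our constant is the one these works predict. The contribution here is the solution without either global assumption.

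The quantity $(v_n^*\Gamma_n^{-1}v_n)^{-1}$ is the Christoffel function of the spectral measure, known in spectral analysis through Capon (1969). Its asymptotics for regular measures are due to Máté, Nevai and Totik (1991) and Totik (2000, 2014). Eichinger, Lukić and Simanek (2021) showed that it sets the microscopic scale of the reproducing kernel without regularity. We need control on the much larger scale of a bandwidth, also without regularity. The use of functions of exponential type for such questions follows Lubinsky (2008). Exponential decay of prediction errors was found by Rosenblatt (1957) [see also Babayan, Ginovyan and Taqqu (2021)], and extrapolating a band-limited record before spectral analysis is an old idea [Papoulis (1975)].

Section 2 states the minimax bound. Section 3 introduces the extrapolated series and gives the efficiency of the ordinary smoothed periodogram. Adaptation to an unknown remote spectrum is treated in Section 4, and examples follow in Section 5. All proofs are in Section 6.

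## 2. Main result

Let $X(t)$ be a real, centered, stationary Gaussian series, observed for $t=0,\dots,n-1$, with $\mathbb E X(t)X(0)=\int e^{it\lambda}\,dF(\lambda)$. A frequency $\lambda$ is identified with the point $z=e^{i\lambda}$ of the unit circle $\mathbb T$. Write $\|\cdot\|_F$ for the norm of $L^2(F)$, and $\psi\mapsto X[\psi]$ for the linear isometry with $X[z^t]=X(t)$. Thus $X[p]$ is observable for polynomials $p$ of degree less than $n$.

Fix an integer $k\ge2$, put $\kappa=k/(2k+3)$, and let $J=(\theta_0-r,\theta_0+r)$ have its closure $\bar J$ in $(0,\pi)$. We write $F=(f,G)$ if $F$ has density $f$ on $J$ and restriction $G$ to the complement of $J\cup-J$. The *remote spectrum* $G$ can be any finite symmetric measure on that complement. Throughout, $f_0$ and $L$ satisfy:

(F1) $f_0\in\mathscr C^{k+1}(\bar J)$, with $f_0>0$ and $|f_0^{(k+1)}|<L$ on $\bar J$.

(F2) $\theta_0$ is the only maximizer of $f_0$ on $\bar J$, and $f_0''(\theta_0)<0$.

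Consider the neighborhoods

$$\Sigma_n=\Big\{f\in\mathscr C^{k+1}(\bar J):\ \|f^{(k+1)}\|_\infty\le L,\ \max_{0\le j\le k}\|f^{(j)}-f_0^{(j)}\|_\infty\le(\log n)^{-2}\Big\}.$$

For large $n$, each $f\in\Sigma_n$ has a unique maximizer $\theta=\theta_0+O((\log n)^{-2})$.

Fix $0<\alpha<1/2$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. The error of a possibly randomized estimator $T$ over a class $\mathscr F$ is

$$R(T,\mathscr F)=\inf\big\{x\ge0:\ \mathbb P_F(T-\theta>x)\le\alpha,\ \mathbb P_F(T-\theta<-x)\le\alpha\ \text{ for all }F\in\mathscr F\big\}.$$

This is the half-length of the shortest equal-tailed confidence interval of fixed length centered at $T$. Put $R_n(\mathscr F)=\inf_TR(T,\mathscr F)$, and define

$$A_k=\sup\big\{h'(0):\ h\in\mathscr C_c^\infty(\mathbb R),\ \|h\|_2\le1,\ \|h^{(k+1)}\|_\infty\le1\big\},$$

$$s_0=\Big(\frac{2\pi z_\alpha^2f_0(\theta_0)^2}{L^2}\Big)^{1/(2k+3)},\qquad C_*=\frac{A_kLs_0^k}{|f_0''(\theta_0)|}.\tag{2.1}$$

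The remote spectrum is allowed to depend on $n$. For $F_n=(f_0,G_n)$, let

$$\Lambda_n(z)=\max_{\deg p<n}\frac{|p(z)|^2}{\|p\|_{F_n}^2},\qquad N_n=2\pi f_0(\theta_0)\Lambda_n(e^{i\theta_0}),\qquad\sigma_n^2=\frac1{\Lambda_n(0)}.\tag{2.2}$$

This agrees with the formula for $N_n$ in Section 1, and $\sigma_n^2$ is the mean squared error of the best predictor of $X(n-1)$ from $X(0),\dots,X(n-2)$.

**THEOREM 2.1.** *Assume* (F1) *and* (F2). *Let $G_n$ be any remote spectra with bounded total masses, and let $\mathscr F_n=\{(f,G_n):f\in\Sigma_n\}$. Then*

$$R_n(\mathscr F_n)=(C_*+o(1))\,N_n^{-\kappa}.\tag{2.3}$$

By Chebyshev's inequality, every estimator has maximal mean squared error at least $(\alpha C_*^2+o(1))N_n^{-2\kappa}$ over $\mathscr F_n$.

To describe $N_n$, let $E\subset\mathbb T$ be a closed symmetric set containing $J$, with logarithmic capacity $\operatorname{cap}E$. Its equilibrium probability measure has a continuous density $\omega_E$ on $J$. Put

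$$\rho_E=2\pi\omega_E(\theta_0).$$

For the whole circle, $\operatorname{cap}\mathbb T=\rho_{\mathbb T}=1$.

**THEOREM 2.2.** *In the setting of Theorem* 2.1, *suppose that every $F_n$ is supported by $E$, and let $D_n=\log\{(\operatorname{cap}E)^n/\sigma_n\}$. Then $-o(n)\le D_n\le O(n)$ and*

$$\rho_En+D_n-o(n)\ \le\ N_n\ \le\ \rho_En+\frac{D_n}{\sin^2(r/2)}+o(n).\tag{2.4}$$

The choice $E=\mathbb T$ is always allowed. It gives $D_n=\log(1/\sigma_n)$ and shows that $(1-o(1))n\le N_n\le O(n)$, so the minimax rate is always $n^{-\kappa}$.

A fixed measure with support $E$ is called *regular* if $\sigma_n^{1/n}\to\operatorname{cap}E$ [Stahl and Totik (1992)]. By (2.4), regularity is necessary as well as sufficient for $N_n/n\to\rho_E$.

## 3. Peak estimation from extrapolated series

We consider kernels that satisfy:

(K1) $K\in\mathscr C^1(\mathbb R)$ has compact support, and $K'$ is Lipschitz continuous.

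(K2) $\int K=1$ and $\int K(v)v^j\,dv=0$ for $1\le j<k$.

Choose $x$ and $0<\delta\le1/2$ with $[x-3\delta,x+3\delta]\subset(0,\pi)$. Put $y=\delta^3$, and let $\gamma$ be the arc $\{e^{i\lambda-y}:|\lambda-x|\le3\delta\}$, oriented counterclockwise. Let $q$ be a real polynomial of degree less than $n$. A positive integer $M$ is *admissible* for $(q,x,\delta)$ if

$$M\le\frac n{4\delta}\qquad\text{and}\qquad\min_\gamma|q|\ge\exp(My+ny^2).\tag{3.1}$$

Define a band-pass filter, analytic on $\mathbb C\setminus\{0\}$, by

$$\chi(e^{i\lambda})=\sum_{l\in\mathbb Z}c_le^{il\lambda}=\Big(\frac n{2\pi}\Big)^{1/2}\int_{[x-2\delta,x+2\delta]+2\pi\mathbb Z}e^{-n(\lambda-v)^2/2}\,dv.$$

For $1\le m\le M$, let

$$p_m(z)=\sum_{l=0}^{n-1}c_{l+m}z^l+\frac1{2\pi i}\int_\gamma\zeta^{-m}\chi(\zeta)\,\frac{1-q(z)/q(\zeta)}{z-\zeta}\,d\zeta.\tag{3.2}$$

This is a polynomial of degree less than $n$. Set $P_t(z)=z^t$ for $0\le t<n$, and

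$$P_{-m}(z)=p_m(z)+\overline{p_m(\bar z)},\qquad P_{n-1+m}(z)=z^{n-1}P_{-m}(1/z).$$

The *extrapolated series* $\tilde X(t)=X[P_t]$, $-M\le t<n+M$, is real and observable. It has length $N=n+2M$. The value $M=0$ means that no extrapolation is used.

Let $\lambda_j=2\pi j/N$ and $\tilde I(\lambda)=(2\pi N)^{-1}|\sum_t\tilde X(t)e^{-it\lambda}|^2$. With $b=sN^{-1/(2k+3)}$ for a fixed $s>0$, define

$$\tilde f(\lambda)=\frac1b\sum_j\int_{\lambda_j-\pi/N}^{\lambda_j+\pi/N}K\Big(\frac{\lambda-u}b\Big)du\ \tilde I(\lambda_j).\tag{3.3}$$

Let $\tilde\theta$ be the smallest maximizer of $\tilde f$ on a compact window $V$.

When $M=0$ and $V\subset J$ is a fixed interval with $\theta_0$ in its interior, we write $\hat\theta(s)$ for $\tilde\theta$. This is the Müller–Prewitt estimator, restricted to a window because the remote spectrum may have higher peaks. Their limit law for $n^\kappa(\hat\theta(s)-\theta_0)$ is $\mathscr N(\mu,\tau^2)$, where

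$$\mu=\frac{s^kf_0^{(k+1)}(\theta_0)}{|f_0''(\theta_0)|}\,\frac{(-1)^k}{k!}\int K(v)v^k\,dv,\qquad\tau^2=\frac{2\pi f_0(\theta_0)^2\|K'\|_2^2}{s^3f_0''(\theta_0)^2}.\tag{3.4}$$

The corresponding worst-case constant is

$$C(K,s)=\frac{Ls^k\beta(K)}{|f_0''(\theta_0)|}+z_\alpha\tau,\qquad\beta(K)=\sup_{\|h^{(k+1)}\|_\infty\le1}\Big|\int K(v)h'(-v)\,dv-h'(0)\Big|.$$

Lemma 6.6 shows that $\inf_{K,s}C(K,s)=C_*$. The next result gives the loss that remains after the best choice of kernel and bandwidth constant.

**THEOREM 3.1.** *In the setting of Theorem* 2.1, *with the infimum taken over $s>0$ and kernels satisfying* (K1) *and* (K2),

$$\inf_{K,s}\ \limsup_{n\to\infty}\frac{R(\hat\theta(s),\mathscr F_n)}{R_n(\mathscr F_n)}=\limsup_{n\to\infty}\Big(\frac{N_n}n\Big)^\kappa.$$

*This equals $1$ if and only if $\sigma_n^{1/n}\to1$.*

## 4. Adaptation to the remote spectrum

The extrapolation is accurate whenever $\|q\|_F$ grows at most polynomially. Since $X[q]$ is normal with standard deviation $\|q\|_F$, this can be checked from the data, as follows.

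1. Take a pilot estimator whose error is $o_p((\log n)^{-2})$, uniformly over the class considered. By Lemma 6.3, $\hat\theta(s)$ qualifies. Let $U$ be uniform on $[0,1]$ and independent of the data, and let $x$ be the point of $(U+\mathbb Z)/(\log n)^2$ nearest to the pilot.

2. Fix an enumeration $(Q_i,\delta_i)$ of all pairs consisting of a nonconstant polynomial with rational coefficients and a rational number in $(0,1/2]$. Put $q_i=Q_i^{\lfloor(n-1)/\deg Q_i\rfloor}$. An index $i\le\log n$ is *eligible* if $\delta_i\ge1/\log n$, the arc $[x-3\delta_i,x+3\delta_i]$ lies in $(0,\pi)$, $|Q_i|\le1$ on this arc, and some integer is admissible for $(q_i,x,\delta_i)$. Let $M_i$ be the largest such integer.

3. Among the eligible indices with $|X[q_i]|\le n$, take the first with maximal $M_i$ and extrapolate accordingly. If there is none, take $M=0$. Maximize (3.3) over $|\lambda-x|\le1/(2\log n)$.

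Call the resulting length $\hat N$ and the estimator $\hat\theta_{\rm ad}$. The kernel and $s$ are fixed in advance, and nothing about the remote spectrum is used. The random grid makes the selection asymptotically independent of the noise near the peak.

**THEOREM 4.1.** *Assume* (F1), (F2), (K1) *and* (K2). *Let $F=(f_0,G)$ be fixed, with support $E$. Then*

$$\hat N^\kappa(\hat\theta_{\rm ad}-\theta_0)\to_{\mathscr D}\mathscr N(\mu,\tau^2),\qquad\rho_E-o_p(1)\le\frac{\hat N}n\le\frac{N_n}n+o_p(1).$$

*If $F$ is regular, then $\hat N/n\to_p\rho_E$, and the asymptotic mean squared error is $\rho_E^{-2\kappa}$ times that of $\hat\theta(s)$.*

This improvement is uniform, and it cannot be increased when the remote spectrum is uncertain.

**THEOREM 4.2.** *Assume* (F1), (F2), (K1) *and* (K2). *Let $E\supset J$ be any closed symmetric set, let $G_0$ be a remote spectrum supported by $E$, and let $\varepsilon>0$. Put*

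$$\mathscr G_n=\{(f,G):\ f\in\Sigma_n,\ \operatorname{supp}G\subset E,\ \|G-G_0\|_{\rm TV}\le\varepsilon\}.$$

*Then*

$$R_n(\mathscr G_n)=(C_*+o(1))(\rho_En)^{-\kappa},\qquad R(\hat\theta_{\rm ad},\mathscr G_n)\le(C(K,s)+o(1))(\rho_En)^{-\kappa}.$$

Take $E$ to be the support of $(f_0,G_0)$. Comparison with Theorems 2.1 and 2.2 shows that a small uncertainty about the remote spectrum costs nothing asymptotically exactly when $(f_0,G_0)$ is regular.

## 5. Examples

A Gaussian series with an infinitely differentiable spectral density satisfies the cumulant and covariance conditions of Müller and Prewitt (1992). We read their uniqueness condition on $[0,\pi]$, since spectral densities are symmetric. Examples II and III can be chosen to meet all of their assumptions.

We use the Erdős–Turán criterion: a measure is regular if its density with respect to the equilibrium measure of its support is positive almost everywhere [Stahl and Totik (1992), Section 4.1].

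**I. Positive spectra.** If the spectral density is positive almost everywhere, then $N_n\sim n$. This covers stationary ARMA models with a peak as in (F2). The ordinary smoothed periodogram, with a suitable kernel and bandwidth, then comes arbitrarily close to the minimax bound.

**II. A frequency band.** Let $f$ be infinitely differentiable and positive exactly on $\pm(a_1,a_2)$. The equilibrium measure is the symmetric pullback, under $\lambda\mapsto\cos\lambda$, of the arcsine law on $[\cos a_2,\cos a_1]$. Hence

$$\frac{N_n}n\to\rho_E=\frac{\sin\theta_0}{\{(\cos a_1-\cos\theta_0)(\cos\theta_0-\cos a_2)\}^{1/2}}.$$

For the band $\pi/2\pm w$ with peak at $\pi/2$, this is $1/\sin w$. With $w=\pi/6$, the estimator $\hat\theta_{\rm ad}$ does as well with $n$ observations as $\hat\theta(s)$ does with $2n$. For $k=2$ the ratio of asymptotic mean squared errors is $(\sin w)^{4/7}$, which can be arbitrarily small.

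**III. A spectrum without gaps.** Let $x_1=\pi/2,x_2,\dots$ be dense in $(0,\pi)$, and let $w_j=w^{2^j}$ with $0<w<1/2$. Take smooth even functions $0\le\psi_j\le w_j^2$ that are positive exactly on $\pm(x_j-w_j,x_j+w_j)$. Let $\psi_1$ have a unique nondegenerate maximum on $[0,\pi]$. Choose the others so small that $f=\sum\psi_j$ is infinitely differentiable and has the same property. The support of $f$ is $\mathbb T$.

The polynomial

$$p(z)=\prod_j(1-2z\cos x_j+z^2)^{\lfloor n2^{-j-2}\rfloor}$$

has degree at most $n/2$, and $p(0)=1$. On the support of $\psi_j$ it is bounded by $2^nw^{n/4}/w_j$. Thus $\sigma_n\le\|p\|_F=O((2w^{1/4})^n)$, and (2.4) gives

$$\liminf N_n/n\ge1+\tfrac14\log(1/w)-\log2.$$

So $N_n/n$ can be arbitrarily large although $\rho_E=1$. The support alone does not determine the bound in Theorem 2.1.

**IV. A noise floor.** If $G_n$ has density at least $\varepsilon_n^2\le1$ on the whole complement of $J\cup-J$, then $\sigma_n\ge c\,\varepsilon_n$. By (2.4), $N_n\sim n$ whenever $\log(1/\varepsilon_n)=o(n)$. Any gain therefore needs an exponentially large dynamic range. The estimator of Section 4 is meant to show that the bound is attainable, and we do not propose it for noisy measurements.

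## 6. Auxiliary results and proofs

We write $\tilde O(a_n)$ for a quantity bounded by $a_n$ times a fixed power of $\log n$. We write $\tilde O_p(a_n)$ if such a bound holds outside an event of probability $O(1/n)$.

Let $\nu_E$ be the equilibrium measure of $E$ and $g_E(z)=\int\log|z-\zeta|\,d\nu_E(\zeta)-\log\operatorname{cap}E$ its Green function. It is nonnegative and harmonic in the open unit disk $\mathbb D$, and $g_E(0)=-\log\operatorname{cap}E$. Also $g_E\le g_{\bar J}$, where $g_{\bar J}$ is continuous and vanishes on $\bar J$. We use three classical facts; for the first two see Ransford (1995), Section 5.5.

(P1) If $\deg p\le n$, then $|p(z)|\le e^{ng_E(z)}\max_E|p|$. The same holds with $\bar J$ in place of $E$.

(P2) If $E\ne\mathbb T$, the Fekete polynomials $\Pi_d$ of degree $d$, normalized by $\max_E|\Pi_d|=1$, satisfy $d^{-1}\log|\Pi_d|\to g_E$ locally uniformly off $E$.

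(P3) On a fixed arc, $\max|p'|\le Cn^2\max|p|$ for $\deg p\le n$ [Pommerenke (1959)].

By (P3), $|p|$ exceeds half its maximum on a subarc of length $c/n^2$. Therefore, for $F=(f,G)$ with $f\in\Sigma_n$,

$$\max_{\bar J\cup-\bar J}|p|\le C_1n\|p\|_F,\qquad\deg p<n.\tag{6.1}$$

We begin with the extrapolation error. The argument is a localized form of Hermite's interpolation formula.

**LEMMA 6.1.** *If $M$ is admissible for $(q,x,\delta)$, then for $1\le m\le M$ and $z\in\mathbb T$,*

$$|z^{-m}\chi(z)-p_m(z)|\le2\delta^{-3}e^{-n\delta^6/2}(1+|q(z)|).$$

PROOF. On $\mathbb T$ we have $0\le\chi\le1$. Moreover, $\chi\le e^{-n\delta^2/2}$ outside $[x-3\delta,x+3\delta]$, and $1-\chi\le e^{-n\delta^2/2}$ on $[x-\delta,x+\delta]$. The definition of $\chi$ also gives

$$|c_l|\le e^{-l^2/(2n)},\qquad|\chi(e^{i\lambda-y})|\le e^{ny^2/2}\chi(e^{i\lambda}).$$

The nonnegative powers in the Laurent series of $z^{-m}\chi(z)$ differ from the sum in (3.2) by at most $\sum_{l>n}e^{-l/2}\le2e^{-n/2}$. The negative powers sum to

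$$\frac1{2\pi i}\oint_{|\zeta|=e^{-y}}\frac{\zeta^{-m}\chi(\zeta)}{z-\zeta}\,d\zeta.$$

Subtract the integral in (3.2). Off $\gamma$ the numerator is unchanged, and its modulus is at most

$$\exp(My+ny^2/2-n\delta^2/2)\le e^{-ny^2/2},$$

because $My\le n\delta^2/4$ and $y^2\le\delta^2/4$. On $\gamma$ the numerator becomes $\zeta^{-m}\chi(\zeta)q(z)/q(\zeta)$, which is bounded by $e^{-ny^2/2}|q(z)|$ according to (3.1). Finally, $(2\pi)^{-1}\oint|d\zeta|/|z-\zeta|\le(e^y-1)^{-1}\le\delta^{-3}$. □

The next two lemmas concern nonrandom choices that satisfy the following condition. Their conclusions are uniform over all such choices.

(S) $F=(f,G)$, where $f\in\Sigma_n$ and $G(\mathbb T)$ is below a fixed bound. The window $V$ lies in an interval $W\subset J$. The distances from $\theta$ to the complement of $V$, and from $V$ to the complement of $W$, are at least $1/(4\log n)$. Either $M=0$, or $M$ is admissible for a triple $(q,x,\delta)$ with $W\subset[x-\delta,x+\delta]$ and $\|q\|_F\le n^3$.

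Under (S), $\delta\ge1/(2\log n)$ and $n\le N\le n(1+\log n)$. Let $V^+$ be the set of points within $1/(8\log n)$ of $V$, and put

$$Y(t)=X[z^t1_{W\cup-W}].$$

The real Gaussian series $Y$ and $X-Y$ are independent.

**LEMMA 6.2.** *Assume* (S).

(a) *There are independent standard exponential variables $e_j$, which are functions of $Y$ and of auxiliary variables independent of $X$, such that*

$$\max_{\lambda_j\in V^+}|\tilde I(\lambda_j)-f(\lambda_j)e_j|=\tilde O_p(n^{-1/2}).$$

(b) *If $F=F_n$, then $N_n\ge(1-o(1))N$.*

PROOF. Put $\tilde\chi(z)=\chi(z)+\chi(1/z)$. For the extrapolated times $t$, Lemma 6.1 gives

$$|P_t(z)-z^t\tilde\chi(z)|\le4\delta^{-3}e^{-n\delta^6/2}(1+|q(z)|),\qquad z\in\mathbb T.\tag{6.2}$$

The right side is smaller than every power of $n$ in $L^2(F)$. By (6.1), the same is true uniformly on $J$.

Split the time range into the observed block and the two extrapolated blocks. On each block, up to the error (6.2), $\tilde X(t)-Y(t)=X[z^t\psi]$, where $\psi$ is $1-1_{W\cup-W}$ or $\tilde\chi-1_{W\cup-W}$. In both cases $|\psi|\le2$, and $\psi$ is smaller than every power of $n$ on $W$. A sum of $e^{itu}$ over consecutive integers is bounded by $1/|\sin(u/2)|$. Writing $d_Y(\lambda)=\sum_tY(t)e^{-it\lambda}$, and similarly $d_{\tilde X}$, we obtain

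$$\mathbb E|d_{\tilde X}(\lambda)-d_Y(\lambda)|^2=\tilde O(1),\qquad\lambda\in V^+.\tag{6.3}$$

Let $\Delta(u)=\sum_te^{itu}$, summed over all $N$ times, and let $f_Y$ be the spectral density of $Y$. For $\lambda\in V^+$ and all $u$,

$$|f_Y(u)-f(\lambda)|\le\tilde O(1)\,|\sin((u-\lambda)/2)|.$$

Since $\int|\Delta|=O(\log N)$, it follows for every real $\lambda'$ that

$$\mathbb E\,d_Y(\lambda)\overline{d_Y(\lambda')}=\int f_Y(u)\Delta(u-\lambda)\overline{\Delta(u-\lambda')}\,du=2\pi f(\lambda)\Delta(\lambda'-\lambda)+\tilde O(1).\tag{6.4}$$

Collect the real and imaginary parts of $(\pi Nf(\lambda_j))^{-1/2}d_Y(\lambda_j)$, $\lambda_j\in V^+$, in a vector $\eta$. By (6.4) with $\lambda'=\pm\lambda_l$, its covariance matrix is $I+\Xi$, where all entries of $\Xi$ are $\tilde O(1/n)$. Write $\eta=(I+\Xi)^{1/2}\xi$ with $\xi$ standard normal, using auxiliary variables if $I+\Xi$ is singular. As $(\sqrt{1+a}-1)^2\le a^2$ for $a\ge-1$,

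$$\operatorname{var}(\eta_i-\xi_i)\le(\Xi^2)_{ii}=\tilde O(1/n).$$

Let $e_j$ be half the sum of squares of the two coordinates of $\xi$ that belong to $j$. Part (a) follows from this variance bound, (6.3) and the normal tail bound.

For (b), take $p=\sum_te^{-it\theta_0}P_t$. Then $p(e^{i\theta_0})=N+o(1)$ by (6.2), while $\|p\|_F^2\sim2\pi Nf_0(\theta_0)$ by (6.3) and (6.4). Insert $p$ in (2.2). □

**LEMMA 6.3.** *Under* (S), (K1) *and* (K2),

$$N^\kappa(\tilde\theta-\theta)=\mu_n+\tau Z_n+\tilde O_p(b^{1/2}),$$

*where $Z_n\to_{\mathscr D}\mathscr N(0,1)$ and $Z_n$ is independent of $X-Y$. The nonrandom term $\mu_n$ depends only on $f,N,K$ and $s$. It satisfies $|\mu_n|\le Ls^k\beta(K)/|f_0''(\theta_0)|+o(1)$, and $\mu_n\to\mu$ if $f=f_0$.*

PROOF. Write $\tilde f'(\lambda)=\sum_jw_j(\lambda)\tilde I(\lambda_j)$. For each $\lambda$, only $O(Nb)$ weights are nonzero. They are $O(N^{-1}b^{-2})$ and have Lipschitz constants $O(N^{-1}b^{-3})$. Note that $(Nb^3)^{-1/2}$ is a constant multiple of $b^k$. Lemma 6.2(a) and the Lipschitz continuity of $f$ give, uniformly on $V$,

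$$\tilde f'(\lambda)=f'(\lambda)+B(\lambda)+S(\lambda)+\tilde O_p(b^{k+1/2}),\tag{6.5}$$

where

$$B(\lambda)=\int K(v)f'(\lambda-bv)\,dv-f'(\lambda),\qquad S(\lambda)=\sum_jw_j(\lambda)f(\lambda_j)(e_j-1).$$

By rescaling, $|B|\le L\beta(K)b^k$, and Taylor's formula gives $B'=O(b^{k-1})$. Apply Bernstein's inequality on a grid of mesh $n^{-2}$, and use the Lipschitz bound between grid points. This yields

$$\sup_V|S|=\tilde O_p(b^k),\qquad\sup_{|\lambda-\theta|\le b^{3/2}}|S(\lambda)-S(\theta)|=\tilde O_p(b^{k+1/2}).$$

By (F2), $f(\theta)-f(\lambda)\ge c(\lambda-\theta)^2$ on $J$. Integration of (6.5) therefore gives

$$0\le\tilde f(\tilde\theta)-\tilde f(\theta)\le-c(\tilde\theta-\theta)^2+|\tilde\theta-\theta|\,\tilde O_p(b^k).$$

Hence $\tilde\theta-\theta=\tilde O_p(b^k)$. Outside an event of probability $O(1/n)$, the point $\tilde\theta$ is then interior to $V$ and within $b^{3/2}$ of $\theta$. Substituting $\tilde f'(\tilde\theta)=0$ in (6.5), we find

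$$|f''(\theta)|(\tilde\theta-\theta)=B(\theta)+S(\theta)+\tilde O_p(b^{k+1/2}).$$

Put $\mu_n=N^\kappa B(\theta)/|f''(\theta)|$ and $\tau Z_n=N^\kappa S(\theta)/|f''(\theta)|$. A Riemann sum gives $\operatorname{var}S(\theta)\sim2\pi f_0(\theta_0)^2\|K'\|_2^2/(Nb^3)$, and Lyapunov's theorem applies because $Nb\to\infty$. The limit of $\mu_n$ for $f=f_0$ follows from Taylor's formula. □

If one estimator $\tilde\theta$ satisfies (S) throughout $\mathscr F_n$, the lemma implies

$$N^\kappa R(\tilde\theta,\mathscr F_n)=\sup_{f\in\Sigma_n}|\mu_n|+z_\alpha\tau+o(1)\le C(K,s)+o(1).\tag{6.6}$$

We turn to $N_n$. Let $\mathscr H$ be the set of nonnegative harmonic functions on $\mathbb D$ that tend to zero at every point of $J$. By Herglotz's theorem, each $u\in\mathscr H$ has the form

$$u(z)=\int\frac{1-|z|^2}{|\zeta-z|^2}\,d\nu(\zeta),\qquad\nu(\mathbb T)=u(0),\quad\nu(J)=0.$$

Thus the limit

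$$\partial u=\lim_{\lambda\to\theta_0,\ y\downarrow0}\frac{u(e^{i\lambda-y})}y=\int\frac{2\,d\nu(\zeta)}{|\zeta-e^{i\theta_0}|^2}\tag{6.7}$$

exists, and

$$u(0)\le2\,\partial u\le u(0)/\sin^2(r/2).\tag{6.8}$$

On $J$, the function $2\pi\omega_E$ is the sum of the two normal derivatives of $g_E$. Since $g_E(e^{i\lambda+y})=g_E(e^{i\lambda-y})+y$, we have

$$\rho_E=1+2\,\partial g_E.\tag{6.9}$$

Let $\varphi_n$ be the orthonormal polynomial of degree $n-1$ for $F_n$, with its coefficients reversed. It is real, has norm one and has no zeros in $\mathbb D$. Definition (2.2) and the Christoffel–Darboux formula [Simon (2005), Section 2.2] give

$$|\varphi_n(z)|^2\le\Lambda_n(z)\le\frac{|\varphi_n(z)|^2}{1-|z|^2},\qquad z\in\mathbb D.\tag{6.10}$$

**LEMMA 6.4.** *In the setting of Theorem* 2.2, *every subsequence has a further subsequence along which*

$$n^{-1}\log|\varphi_n|\to u,\qquad(2n)^{-1}\log\Lambda_n\to u$$

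*locally uniformly in $\mathbb D$, for some $u\in\mathscr H$ with $g_E\le u\le g_{\bar J}$.*

PROOF. By (P1) and (6.1),

$$1/F_n(\mathbb T)\le\Lambda_n(z)\le(C_1n)^2e^{2ng_{\bar J}(z)}.\tag{6.11}$$

Together with (6.10), this shows that the harmonic functions $n^{-1}\log|\varphi_n|$ form a normal family. Each limit $u$ satisfies $0\le u\le g_{\bar J}$ and is also the limit of $(2n)^{-1}\log\Lambda_n$. If $E\neq\mathbb T$, then $\Lambda_n\ge|\Pi_{n-1}|^2/F_n(\mathbb T)$, so (P2) gives $u\ge g_E$. If $E=\mathbb T$, then $g_E=0$ in $\mathbb D$. □

**LEMMA 6.5.** *Along a subsequence as in Lemma* 6.4, *put $\rho=1+2\,\partial u$.*

(a) *If $1<\rho'<\rho$, there is a fixed $\delta$ such that $\lfloor(\rho'-1)n/2\rfloor$ is admissible for $(\varphi_n,\theta_0,\delta)$ for all large $n$.*

(b) *$2\pi f_0(\theta_0)\Lambda_n(e^{ix})\le(\rho+o(1))n$, uniformly for $|x-\theta_0|\le1/\log n$.*

(c) *$N_n/n\to\rho$.*

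PROOF. By (6.7), for small $\delta$ and $y=\delta^3$ we have $u>y(\rho'-1)/2+y^2$ on $\gamma$. We may also require $(\rho'-1)/2\le1/(4\delta)$. Lemma 6.4 now gives (3.1), which proves (a).

For (b), let $\deg p<n$ and $\|p\|_{F_n}=1$. On the half-disk $|\lambda-\theta_0|<r/2$, $\operatorname{Im}\lambda>0$, consider the subharmonic function

$$v(\lambda)=\frac1n\log\frac{|p(e^{i\lambda})|}{C_1n}-u(e^{i\lambda}).$$

It is nonpositive on the diameter by (6.1). It is at most $\varepsilon_n$ on the closed half-disk, where $\varepsilon_n\to0$ does not depend on $p$. Indeed, near the diameter $v\le g_{\bar J}$ by (6.11), and away from the diameter Lemma 6.4 applies. By the maximum principle, $v$ is at most $\varepsilon_n$ times the harmonic measure of the semicircle. Hence $v(\lambda)\le C\varepsilon_n\operatorname{Im}\lambda$ for $|\lambda-\theta_0|\le r/4$.

Put $h(\lambda)=e^{-i(n-1)\lambda/2}p(e^{i\lambda})$ and fix $0<\varepsilon<1$. By (6.7), there is a $d\in(0,\varepsilon)$ such that, for large $n$,

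$$|h(\lambda)|\le C_1n\exp\{n(\rho/2+\varepsilon)|\operatorname{Im}\lambda|\},\qquad|\lambda-\theta_0|\le3d.\tag{6.12}$$

For $\operatorname{Im}\lambda<0$, this follows by applying the same argument to $z^{n-1}\overline{p(1/\bar z)}$, which also has norm one. We take $d$ so small that $f_0\ge(1-\varepsilon)f_0(\theta_0)$ on $[\theta_0-3d,\theta_0+3d]$.

Let $|x-\theta_0|\le d$, $a=n(\rho/2+3\varepsilon)$ and $H(w)=h(x+w)e^{-nw^2}$. On the boundary of the square $|\operatorname{Re}w|,|\operatorname{Im}w|\le d$, (6.12) gives

$$|H(w)|e^{-a|\operatorname{Im}w|}\le C_1ne^{-n|w|^2}\le C_1ne^{-nd^2}.$$

In the following integral, indent the path below $0$ and split the sine into exponentials. Move the term with $e^{iaw}$ to the upper half of the boundary of the square, and the other term to the lower half. The residue at $0$ yields

$$\int_{-d}^dH(w)\frac{\sin aw}{\pi w}\,dw=h(x)+O(ne^{-nd^2}).$$

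Since $\int_{\mathbb R}(\sin aw/\pi w)^2\,dw=a/\pi$, the Cauchy–Schwarz inequality gives

$$|p(e^{ix})|\le\Big(\frac a{\pi(1-\varepsilon)f_0(\theta_0)}\Big)^{1/2}+o(1).$$

Maximize over $p$ and let $\varepsilon\to0$ to obtain (b).

For (c), combine (b) with Lemma 6.2(b). Take $V$ and $W$ centered at $\theta_0$, with radii $1/(2\log n)$ and $1/\log n$. Use the extrapolation from (a) and let $\rho'\uparrow\rho$, or use $M=0$ if $\rho=1$. □

PROOF OF THEOREM 2.2. It suffices to consider subsequences as in Lemma 6.4. The function $u-g_E$ belongs to $\mathscr H$, and

$$D_n/n\to(u-g_E)(0)\in[0,g_{\bar J}(0)].$$

By Lemma 6.5(c) and (6.9), $N_n/n\to\rho_E+2\,\partial(u-g_E)$. Apply (6.8) to $u-g_E$. □

The next lemma is the duality of optimal recovery [compare Donoho (1994)], in the form needed for smooth kernels of compact support.

**LEMMA 6.6.** *$0<A_k<\infty$, and $\inf_{K,s}C(K,s)=C_*$.*

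PROOF. Changing $s$ amounts to rescaling $K$, and

$$C(K,s_0)=Ls_0^k\{\beta(K)+\|K'\|_2\}/|f_0''(\theta_0)|.$$

So we must show that $\inf_K\{\beta(K)+\|K'\|_2\}=A_k$. Integration by parts gives $A_k\le\beta(K)+\|K'\|_2<\infty$, and clearly $A_k>0$.

For $a\ge1$, let $A(a)$ be the norm of $h\mapsto h'(0)$ on $\mathscr C^{k+1}([-a,a])$, equipped with the norm $\max(\|h\|_2,\|h^{(k+1)}\|_\infty)$. On the unit ball, the derivatives of order at most $k$ are bounded independently of $a$, by Taylor's formula on intervals of length one. Multiplying by a smooth cutoff of width $a$ and then mollifying shows that $A(a)\le(1+C/a)A_k$.

By the Hahn–Banach theorem, there is a $\psi\in L^2([-a,a])$ with

$$\Big|h'(0)-\int\psi h\Big|\le(A(a)-\|\psi\|_2)\,\|h^{(k+1)}\|_\infty.$$

Approximate $\psi$ in $L^2$ by $\psi_1\in\mathscr C_c^\infty((-a,a))$ with the same moments of orders $0,\dots,k$. Subtracting the Taylor polynomial of $h$ gives

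$$\Big|\int(\psi-\psi_1)h\Big|\le C_a\|\psi-\psi_1\|_2\|h^{(k+1)}\|_\infty.$$

Since $\int\psi_1=0$, the function $K(v)=\int_{-\infty}^v\psi_1(-t)\,dt$ satisfies (K1), and $\int K(v)h'(-v)\,dv=\int\psi_1h$. Taking polynomials for $h$ gives (K2). Finally,

$$\beta(K)+\|K'\|_2\le A(a)+(C_a+1)\|\psi-\psi_1\|_2.$$

Let $\psi_1\to\psi$ and then $a\to\infty$. □

PROOF OF THEOREM 2.1. Pass to a subsequence as in Lemma 6.4, with $E=\mathbb T$. The choices in the proof of Lemma 6.5(c) satisfy (S) throughout $\mathscr F_n$, and they make $N/N_n$ arbitrarily close to one. The upper bound follows from (6.6) and Lemma 6.6.

For the lower bound, take $h$ as in the definition of $A_k$, with $h'(0)>0$. Let $s<s_0$ and $b=sN_n^{-1/(2k+3)}$. We first remove the $(k+1)$st derivative of $f_0$ near the peak. Choose $\psi\in\mathscr C_c^\infty$ with $0\le\psi\le1$ and $\psi=1$ on the support of $h$. Define $H$ by

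$$H^{(k+1)}(\lambda)=f_0^{(k+1)}(\lambda)\,\psi\Big(\frac{\lambda-\theta_0}b\Big),\qquad H^{(j)}(\theta_0)=0,\quad0\le j\le k.$$

Then $H^{(j)}=O(b)$ on $J$ for $j\le k$. Put $f_1=f_0-\psi_0H$, where $\psi_0\in\mathscr C_c^\infty(J)$ is fixed and equals one near $\theta_0$. Since the bound in (F1) is strict, the functions

$$f_\pm(\lambda)=f_1(\lambda)\pm Lb^{k+1}h\Big(\frac{\lambda-\theta_0}b\Big)$$

belong to $\Sigma_n$ for large $n$. They agree with $f_0$ near the ends of $J$, so they preserve the smoothness of an infinitely differentiable spectrum. We have $f_\pm'(\theta_0)=\pm Lb^kh'(0)$ and $f_\pm''=f_0''+O(b)$. Their peaks therefore satisfy

$$\frac{\theta_+-\theta_-}2\sim\frac{Lb^kh'(0)}{|f_0''(\theta_0)|}.\tag{6.13}$$

Let $F^1=(f_1,G_n)$. The two spectral measures are $(1\pm\eta)\,dF^1$, where $\eta$ is even, equals $(f_+-f_1)/f_1$ on $J$ and vanishes outside $J\cup-J$. Let $\pi_0,\dots,\pi_{n-1}$ be the real orthonormal polynomials of $F^1$. The vector $(X[\pi_j])$ is equivalent to the sample, and its covariance matrices are $I\pm\Omega$, where $\Omega_{jl}=\int\eta\,\pi_j\bar\pi_l\,dF^1$.

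The eigenvalues $a_j$ of $\Omega$ satisfy $\max|a_j|\le\|\eta\|_\infty\to0$. Because $f_1/f_0\to1$ uniformly, $\sum_j|\pi_j|^2=(1+o(1))\Lambda_n$. Bessel's inequality and Lemma 6.5 give

$$\sum_ja_j^2\le\int\eta^2\sum_j|\pi_j|^2\,dF^1\le(1+o(1))\frac{N_nL^2b^{2k+3}}{\pi f_0(\theta_0)^2}=2z_\alpha^2\Big(\frac s{s_0}\Big)^{2k+3}+o(1).$$

Along a further subsequence, $2\sum a_j^2\to v^2$ with $0\le v<2z_\alpha$. Under $f_-$, the log-likelihood ratio of $f_+$ to $f_-$ is

$$\sum_j\Big\{\frac12\log\frac{1-a_j}{1+a_j}+\frac{a_j\xi_j^2}{1+a_j}\Big\}=\sum_ja_j(\xi_j^2-1)-\sum_ja_j^2+o_p(1),$$

with independent standard normal $\xi_j$. It converges in law to $\mathscr N(-v^2/2,v^2)$. By the Neyman–Pearson lemma, the smallest sum of the two error probabilities of a test tends to $2\Phi(-v/2)>2\alpha$.

If $R(T,\mathscr F_n)<(\theta_+-\theta_-)/2$, comparing $T$ with $(\theta_++\theta_-)/2$ gives a test with both error probabilities at most $\alpha$. This is impossible for large $n$. Use (6.13), and let $s\uparrow s_0$ and $h'(0)\uparrow A_k$. □

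PROOF OF THEOREM 3.1. By (6.6) with $M=0$ and $W=J$, the quantity $n^\kappa R(\hat\theta(s),\mathscr F_n)$ is at most $C(K,s)+o(1)$. Up to $o(1)$, it does not depend on $G_n$. If $G_n$ is Lebesgue measure on the complement of $J\cup-J$, then $\sigma_n$ is bounded below and $N_n\sim n$ by Theorem 2.2. Theorem 2.1 then shows that this quantity is at least $C_*-o(1)$, and so the same holds for every $G_n$. The identity now follows from (2.3) and Lemma 6.6. The last assertion is (2.4) with $E=\mathbb T$. □

PROOF OF THEOREMS 4.1 AND 4.2. Consider any sequence $F=(f,G)$ supported by $E$, with $f\in\Sigma_n$ and bounded masses.

*The center.* With probability tending to one, $x$ is the grid point nearest to $\theta$. Indeed, the pilot error is of smaller order than the mesh, and the position of $\theta$ within its cell is uniform. We may therefore replace $x$ by that point and condition on $U$. Eligibility and the $M_i$ are then nonrandom, and all bounds below are uniform in $U$. Let $W=[x-1/\log n,x+1/\log n]$ and define $Y$ as before.

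*Independence of the selection.* For eligible $i$, let $T_i=X[q_i(1-1_{W\cup-W})]$, a function of $X-Y$. The variance of $X[q_i]-T_i$ is bounded, because $|q_i|\le1$ on $W\cup-W$. Every centered normal density is at most $1/|t|$ at $t$, so

$$\mathbb P\big(\big||T_i|-n\big|\le n^{1/2}\big)=O(n^{-1/2}).$$

Hence the events $\{|X[q_i]|\le n\}$ and $\{|T_i|\le n\}$ differ with probability $O(n^{-1/2})$. There are at most $\log n$ indices. With probability tending to one, the selected index thus equals the index $i^\circ$ selected from the $T_i$, and $i^\circ$ is independent of $Y$.

*Validity of the selection.* If $\|q_i\|_F>n^3$, then $\mathbb P(|X[q_i]|\le n)\le n^{-2}$. So, with probability tending to one, the selected choice satisfies (S). The remainder bounds of Lemma 6.3 hold simultaneously for all such choices outside an event of probability $O(n^{-1}\log n)$. Their variables $Z_n$ are independent of $i^\circ$ and are uniformly asymptotically normal. Consequently,

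$$\hat N^\kappa(\hat\theta_{\rm ad}-\theta)=\hat\mu_n+\tau\hat Z_n+o_p(1),\qquad\hat Z_n\to_{\mathscr D}\mathscr N(0,1).\tag{6.14}$$

Here $|\hat\mu_n|\le Ls^k\beta(K)/|f_0''(\theta_0)|+o(1)$. If $f=f_0$, then $\hat\mu_n\to_p\mu$, and Lemma 6.2(b) gives $\hat N\le(1+o_p(1))N_n$.

*The selected length.* There is nothing to prove if $\rho_E=1$, so let $1<\rho'<\rho_E$. By (6.7) and (6.9), there is a rational $\delta<r/4$ with $(\rho'-1)/2\le1/(4\delta)$ such that, for $y=\delta^3$,

$$g_E(e^{i\lambda-y})>y(\rho'-1)/2+y^2,\qquad|\lambda-\theta_0|\le4\delta.$$

For large $d$, the real polynomial $Q(z)=\Pi_d(z)\overline{\Pi_d(\bar z)}$ satisfies the same strict inequality with $(\deg Q)^{-1}\log|Q|$ in place of $g_E$, by (P2) and symmetry. Also $|Q|\le1$ on $E$. After shrinking $Q$ slightly, we can make its coefficients rational and keep both properties.

The pair $(Q,\delta)$ has a fixed index $i$. For large $n$ this index is eligible, $M_i\ge\lfloor(\rho'-1)n/2\rfloor$ and $\|q_i\|_F^2\le F(\mathbb T)$. It passes the test with probability tending to one. Thus

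$$\hat N/n\ge\rho_E-o_p(1).\tag{6.15}$$

Theorem 4.1 follows from these statements and Theorem 2.2. Since the sequence $F$ was arbitrary, (6.14) and (6.15) also give the bound on $R(\hat\theta_{\rm ad},\mathscr G_n)$. Lemma 6.6 then gives the upper bound on $R_n(\mathscr G_n)$.

*The lower bound in Theorem* 4.2. Let $E'=E\setminus(J\cup-J)$. Choose $n$ points $\zeta_j$ of $E'$ that maximize the modulus of their Vandermonde determinant, or all points of $E'$ if there are fewer than $n$. The Lagrange basis polynomials are bounded by one on $E'$, so

$$\max_{E'}|p|\le\sum_j|p(\zeta_j)|,\qquad\deg p<n.$$

Form $G_n$ by adding to $G_0$ a mass $\varepsilon$, spread equally over these points and their conjugates. Together with (6.1), this gives $\max_E|p|\le Cn\|p\|_{F_n}$. By (P1) at $z=0$, we get $\sigma_n\ge(\operatorname{cap}E)^n/(Cn)$. Theorem 2.2 now yields $N_n\sim\rho_En$. Since $\mathscr F_n\subset\mathscr G_n$, Theorem 2.1 completes the proof. □
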